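# One Price, Any Number of Users: A Square-Root Law for Demand Response in Smooth Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how much welfare a utility company must give up when it posts one price to $N$ users and guarantees that no user's planned consumption ever falls more than $D$ days behind its quality-of-usage (QoU) target. Utilities are known, additive over time slots and possibly nonconcave, and wholesale prices are i.i.d. over days. The known guarantee is a loss of $O(\epsilon)$ per user with a total deficit of $O(N/\epsilon)$. We develop the *rank balancing algorithm* (RBA), whose bounds hold for every user and do not depend on $N$. If the wholesale prices have a joint density bounded above and below on a convex set, RBA loses $O(1/D^2)$ per user, and this order is optimal. If the market acts on the marginal cost through one scalar price, we find the worst-case loss up to absolute constants, for every nondegenerate price distribution and all large $D$. For smooth scalar distributions we obtain the exact leading constant, which equals that of a single user. For a constant positive wholesale price, the worst-case loss is $e^{-\Theta(D)}$.

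## I. Introduction

Dynamic pricing lets a utility company move demand toward the hours when power is cheap. It is a coarse instrument, because one number is sent to all users while each user expects its own needs to be met. In this paper, we ask how long the users must wait as a result.

Specifically, we consider the model of Huang, Walrand and Ramchandran [1]. A company buys power in a day-ahead and a real-time market, posts common retail prices, and promises each user an average consumption level. The algorithm of [1] keeps one deficit queue per user. For a loss of $O(\epsilon)$ per user, its stated bound on the sum of the queues is $O(N\gamma^2/\epsilon)$, where $\gamma$ measures user heterogeneity. The simulations in [1] also show smaller deficits under individual prices. This leaves two questions. What is the best tradeoff in a given market? How much of it is due to the common price?

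Tradeoffs between cost and delay have been studied in several settings. [2] proves a square-root law for one queue, and [3], [4] obtain multi-queue versions up to logarithmic factors. Works [5]–[7] relate finite-horizon regret in online allocation to the shape of the value distribution, and [5] identifies the role of its gaps. [8] compares pricing with direct load control in large populations. [9] keeps one Brownian particle in an interval with least energy by minimizing Fisher information. On the discrepancy side, [10] thins a random sequence online using Haar functions, and [11], [12] move sample points offline. [13] confines a random walk by discarding steps, using a density of small Fisher information. However, these works (a) control one quantity, (b) allow constants that depend on the constraint system, or (c) count altered samples and ignore how far they move. They do not show whether one signal can enforce arbitrarily many hard constraints at the cost of one.

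Our approach starts from the fact that every demand curve is monotone in the price. It therefore suffices to control how often the price falls below each of its quantiles. We control all quantiles at once, each at asymptotically the cost of controlling it alone. Our basic controller is a discrete counterpart of the one in [9], built from a prescribed density in the spirit of [13]. We arrange copies of it dyadically, as in [10]. For i.i.d. markets and deficits in planned consumption, our contributions are the following.

- A loss of $O(1/D^2)$ for any number of users, when the market prices have a density bounded above and below on a convex set. No concavity of utilities or nondegeneracy of the optimum is needed.
- The order of the worst-case loss for every nondegenerate scalar market.
- The exact constant for smooth scalar markets. For on/off loads whose targets bind with a fixed margin and are ordered like their values, one price matches $N$ individual prices up to $o(1/D^2)$, uniformly in $N$.
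- A separation when the wholesale price is a positive constant. One price then needs a worst-case deficit of $\Theta(\log(1/\epsilon))$, while individually priced on/off loads need a deficit of one.

Section II gives the model, and Section III constructs RBA. Section IV contains the theorems, including extensions to unknown and Markov markets. Section V gives examples, and Section VI concludes.

## II. System Model

A company serves $N$ users on days $k=0,1,\dots$. Each day has slots $t=0,\dots,T-1$. The retail price $p(k,t)$ is common to all users and may be any number in $[0,1]$.

### A. Power procurement model

Before pricing day $k$, the company observes the market states $s(k,t)$ of that day. The daily vectors of states are i.i.d., with arbitrary dependence within a day. Their law is known unless we say otherwise.

An average planned load $\ell$ has expected cost $\mathrm{Cost}_t(\ell,s)$ per user. This function is bounded, and it is nondecreasing and 1-Lipschitz in $\ell$. In [1], $s=(\beta,\bar\alpha)$ consists of the day-ahead and expected real-time prices, scaled here to $[0,1]$, and
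$$N\,\mathrm{Cost}_t(\ell,s)=\min_{B\ge0}\big\{\beta B+\bar\alpha\,\mathbb E[(N\ell-B-Z(t))^+]\big\}.\tag{1}$$
Here $Z(t)$ is the renewable supply minus the usage noise. We consider two classes of markets.

**Diffuse markets:** The state $s(k,t)$ has a density between two positive constants on a bounded open convex set $\Omega_t\subset\mathbb R^d$, $d\ge2$. The cost is concave and $M$-Lipschitz in $s$. The cost (1) is a minimum of linear functions of $s$, so it qualifies for any renewable supply, with $M$ at most $\sqrt2$ times the largest individual consumption.

**Scalar markets:** The cost is $c_{k,t}H_t(\ell)$ plus a term that does not depend on $\ell$. Here $c_{k,t}\in[0,1]$ is a function of the state, with any distribution, and $H_t$ is nondecreasing and 1-Lipschitz. The cost (1) has this form, with $c_{k,t}=\min(\beta,\bar\alpha)$, if $\bar\alpha/\beta$ is fixed in each slot. It also has this form if $Z(t)$ never exceeds the smallest total planned load, as in the simulations of [1].

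### B. User demand model

At price $p$ in slot $t$, user $n$ plans the smallest load $L_n(p,t)$ that maximizes its expected utility minus its payment. Let $U_n(p,t)$ be the resulting expected utility. Utilities are continuous and increasing, and the actual consumption is the planned load plus zero-mean noise. We choose the unit of load so that $L_n(0,t)-L_n(1,t)\le1$.

For $p<p'$, comparing the two optimal choices gives
$$0\le U_n(p,t)-U_n(p',t)\le L_n(p,t)-L_n(p',t).$$
Hence the averages $\bar L_t(p)$ and $\bar U_t(p)$ over the users are nonincreasing and vary by at most one.

Each user has the QoU requirement
$$\liminf_{K\to\infty}\frac1{KT}\sum_{k<K}\sum_t\mathbb E[L_n(p(k,t),t)]\ge L_n^{\sf av}.\tag{2}$$
We assume $\sum_tL_n(0,t)>TL_n^{\sf av}$. The size of this margin does not enter our bounds.

An *on/off system* has $T=1$, no usage noise, and cost $c_{k,0}\,\ell$. User $n$ has utility $r_nL$ for $L\in[0,1]$, where $r_n\in(0,1]$, and target $a_n\in(0,1)$. It consumes one unit if $p<r_n$ and nothing otherwise.

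### C. Utility company objective

The *welfare* of a causal policy is the $\liminf$ of the time average of $\mathbb E[\bar U_t-\mathrm{Cost}_t]$. It is measured per user and per slot. Let $W^*$ be its supremum subject to (2). The *loss* of a policy is $W^*$ minus its welfare.

A policy has *deficit $D$* if, almost surely, for every user $n$ and every run $I$ of consecutive days,
$$\sum_{k\in I}\sum_t\big[L_n^{\sf av}-L_n(p(k,t),t)\big]\le DT.\tag{3}$$
This implies (2). Without usage noise, it bounds each deficit queue of [1] by $DT+2TL_n^{\sf av}$. With noise, (3) concerns planned loads only, and we claim no sample-path bound on metered loads.

For a distribution $F$ on $[0,1]$, let $\mathcal E(D)$ be the infimum of the loss at deficit $D$, in the worst case over all scalar systems with $c_{k,t}\sim F$. In particular, the worst case ranges over all $N$, $T$, utilities and targets. Let $\mathcal E_1(D)$ be the same quantity for on/off systems with one user.

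## III. Algorithm Design

We first reduce the $N$ constraints to a property of one sequence in $[0,1)$. We then construct controllers that produce such sequences.

### A. Price ladders

A *ladder* $\boldsymbol p$ is a family of nondecreasing maps $p_t:[0,1]\to[0,1]$. It is *feasible* if $\sum_t\int_0^1L_n(p_t(u),t)\,du\ge TL_n^{\sf av}$ for all $n$. Its value is $W(\boldsymbol p)=\frac1T\sum_tW_t$, where
$$W_t=\int_0^1\bar U_t(p_t(u))\,du-\inf\mathbb E\big[\mathrm{Cost}_t(\bar L_t(p_t(R)),s)\big].$$
The infimum is over couplings of a uniform variable $R$ with the market state $s$ of slot $t$.

**Lemma 1.** $W^*$ is the supremum of $W(\boldsymbol p)$ over feasible ladders. ◇

*Proof:* See Appendix A. ∎

Let $\mathcal V\subset[0,1)$ be a finite grid containing $0$. A sequence $V_k\in\mathcal V$ is *$D$-balanced* if, for all $\theta\in\mathcal V$ and all runs $I$,
$$\#\{k\in I:V_k<\theta\}\ge\theta|I|-D.$$

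**Lemma 2.** Suppose that $\boldsymbol p$ is feasible and that $(V_{k,t})_k$ is $D$-balanced for each $t$. Then the prices $p_t(V_{k,t})$ have deficit $D$. ◇

*Proof:* Let $f$ be nonincreasing. For a positive grid point $\theta$ with predecessor $\theta^-$, put $[f]_\theta=f(\theta^-)-f(\theta)\ge0$. On the grid,
$$f(v)=f(\max\mathcal V)+\sum_{\theta>0}[f]_\theta\,\mathbf 1\{v<\theta\}.\tag{4}$$
Let $\underline u$ be $u$ rounded down to the grid. If $f$ varies by at most one, (4) gives
$$\sum_{k\in I}f(V_k)\ge|I|\int_0^1f(\underline u)\,du-D\ge|I|\int_0^1f(u)\,du-D.$$
Take $f=L_n(p_t(\cdot),t)$ and sum over $t$. ∎

### B. Gates and trees

Write $\sigma^2(u)=u(1-u)$. A *gate* has a rate $u\in(0,1)$, a width $b>0$ and a real state $x$. Let $\phi(z)=\frac2b\sin^2(\pi z/b)$ on $[0,b]$, and let $\phi=0$ elsewhere. Define
$$\rho(x)=\int_{x-u}^{x+1-u}\phi,\qquad y(x)=\frac1{\rho(x)}\int_{x-u}^{x}\phi.$$
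The initial state is drawn from the density $\rho$. The gate *accepts* an input $R\in[0,1)$ if $R<y(x)$. It then moves to $x+u-1$, and otherwise it moves to $x+u$. We call $y=y(x)$ its *threshold*.

**Lemma 3.** A gate has the following properties, where (b)–(d) assume $x\sim\rho$.

(a) Of any $n$ consecutive inputs, the number accepted differs from $un$ by less than $b+1$.

(b) An independent uniform input preserves the law $\rho$, and $\mathbb Ey=u$.

(c) $\mathrm{Var}(y)\le2\pi^2\sigma^4(u)/b^2$. For $b\ge1$, the factor $2$ can be replaced by $1+O(b^{-1/2})$, uniformly in $u$.

(d) For every $r>0$, $\Pr\{|y-u|>2\sigma^2(u)/r\}\le14((r+2)/b)^3$. ◇

*Proof:* See Appendix B. ∎

A *tree* of depth $J$ and width $b$ is a complete binary tree. Each node at depth $j<J$ holds a gate of rate $1/2$ and width $b/(j+1)^2$. All initial states are independent. An input enters at the root. A node that accepts $R$ passes $R/y$ to its left child. Otherwise it passes $(R-y)/(1-y)$ to its right child. The output is the label of the leaf reached, where the labels are $0,2^{-J},\dots,1-2^{-J}$ from left to right.

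Let $\lambda\in[0,1]$ be a multiple of $2^{-J}$. The output is below $\lambda$ exactly when $R<g(\lambda)$, for a number $g(\lambda)$ determined by the current states.

**Lemma 4.** Of any $n$ consecutive outputs, the number below $\lambda$ differs from $\lambda n$ by at most $2b+J$. An independent uniform input preserves the product law of the states. Under this law,
$$\mathbb Eg(\lambda)=\lambda,\qquad\|g(\lambda)-\lambda\|_2\le80/b.\quad◇$$

*Proof:* See Appendix C. ∎

### C. The rank balancing algorithm

To reach the exact constant, we place a layer of gates above the trees. For $D\ge64$, set
$$\kappa=\frac1{4\ln D},\quad m=\Big\lceil\frac{3\ln D}\kappa\Big\rceil,\quad J=\lceil3\log_2D\rceil,$$
$$b_2=\sqrt\kappa\,D/4,\qquad b_1=D-1-2b_2-J.$$
Then $b_1\ge D/2$ and $b_1/D\to1$.

The *smoother* has a top gate of rate $u_i=1/(1+e^{-\kappa i})$ and width $b_1$ for each $|i|\le m$. Let $y_i$ be its threshold. Put $u_{-m-1}=y_{-m-1}=0$ and $u_{m+1}=y_{m+1}=1$. Each *cell* $[u_i,u_{i+1})$ has its own tree of depth $J$ and width $b_2$. All initial states are independent.

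Every top gate receives the day's input $R$. The day is *regular* if the thresholds before this input satisfy $|y_i-u_i|\le\kappa\sigma^2(u_i)/4$ for all $i$. We show in Appendix C that the $y_i$ are then increasing.

- On a regular day, find $i$ with $y_i\le R<y_{i+1}$ and feed $(R-y_i)/(y_{i+1}-y_i)$ to tree $i$. If it returns $\lambda$, output $V=(1-\lambda)u_i+\lambda u_{i+1}$.
- On any other day, leave the trees unchanged and output $V=0$.

The possible outputs form a grid of mesh at most $D^{-3}$. For a grid point $\theta>0$, we have $V<\theta$ exactly when $R<G(\theta)$, where $G(\theta)$ depends only on the current states.

**Lemma 5.** The output of the smoother is $D$-balanced for every input sequence. For i.i.d. uniform inputs, the following hold on every day.

(a) The day is irregular with probability at most $\zeta=O(\ln^5D/D^3)$, and $\theta\le\mathbb EG(\theta)\le\theta+\zeta$.

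(b) If $\theta$ is in the first or last cell, then $|G(\theta)-\theta|\le2D^{-3}$ on regular days.

(c) For all other $\theta$, we have $|G(\theta)-\theta|\le2\kappa\sigma^2(\theta)$ on regular days, and
$$\mathbb E\big[(G(\theta)-\theta)^2;\text{ regular}\big]\le(\pi^2+o(1))\,\sigma^4(\theta)/D^2.$$
The $o(1)$ term is bounded and depends only on $D$. ◇

*Proof:* See Appendix C. ∎

The *rank* of a price $c\sim F$ is $F(c-)+\xi\,(F(c)-F(c-))$, where $\xi$ is an independent uniform variable. The rank is uniformly distributed.

**Rank Balancing Algorithm (RBA):**

- **Initialization:** Choose a feasible ladder with $W(\boldsymbol p)\ge W^*-D^{-3}$. In a scalar market, give each slot a smoother. In a diffuse market, give each slot one tree of depth $J$ and width $D/4$.
- **On day $k-1$:** For each slot, observe $s(k,t)$ and select $V$ as follows.
  - *Scalar market:* Feed the rank of $c_{k,t}$ to the smoother.
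  - *Diffuse market:* Let $q$ be the law of the tree's output under a uniform input, given its current states. Take a coupling of $V\sim q$ with the market state that minimizes $\mathbb E[\mathrm{Cost}_t(\bar L_t(p_t(V)),s)]$. Draw $V$ from it given $s(k,t)$, and update the gates on the path to that leaf.

  Then post the price $p_t(V)$ and buy the optimal base-power.
- **On day $k$:** Buy any shortfall in the real-time market. ◇

RBA has deficit $D$ by Lemmas 2, 4 and 5. It keeps no per-user queues and reads no meters, so a user's consumption cannot affect later prices. In a scalar market, it makes $O(\ln^2D)$ gate updates per slot once the ladder is fixed.

## IV. Performance Analysis

We first state the square-root law, which covers the general two-stage cost (1).

**Theorem 1** (Diffuse markets). In an i.i.d. diffuse market, for $D\ge64$, RBA has deficit $D$ and loss at most $K_0/D^2$. The constant $K_0$ depends only on the sets $\Omega_t$, the density bounds and $M$. ◇

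*Proof:* See Appendix D. ∎

For scalar markets, let $c(u)$ be the quantile function of $F$, and let $\Psi(u)=\int_0^uc$. With $h_u=\sigma^2(u)/(4D)$, define
$$\Lambda(D)=\sup_{0<u<1}\big[\Psi(u+h_u)+\Psi(u-h_u)-2\Psi(u)\big].$$
This is a weighted modulus of smoothness of the kind studied in [14].

**Theorem 2** (Every scalar market). There is an absolute constant $C$ such that, for every $F$ and every $D\ge64$,
$$\Lambda(D)\le\mathcal E_1(D)\le\mathcal E(D)\le C\Lambda(D)+C\ln^5D/D^3.$$
If $F$ is not a point mass, then $\inf_{D\ge64}D^2\Lambda(D)>0$, so the last term is $o(\Lambda(D))$. ◇

The cost (1) with $Z=0$ is scalar. Theorem 2 therefore also shows that the exponent in Theorem 1 cannot be improved.

Call $F$ *smooth* if $c$ is continuously differentiable on $(0,1)$ and
$$A(u)=u^2(1-u)^2c'(u)$$
tends to zero at both endpoints. Every continuous positive density on a closed interval qualifies, as does every beta distribution.

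**Theorem 3** (Exact constant). Let $F$ be smooth.

(a) As $D\to\infty$,
$$\lim D^2\mathcal E(D)=\lim D^2\mathcal E_1(D)=\frac{\pi^2}2\max_uA(u).$$

(b) Fix $\delta_0>0$. Consider an on/off system with $r_n\le c(a_n)-\delta_0$ for all $n$, and put $\bar a_n=\max\{a_j:r_j\le r_n\}$. The best welfare at deficit $D$ is
$$\frac1N\sum_n\Big[r_n\bar a_n-\Psi(\bar a_n)-\frac{\pi^2A(\bar a_n)}{2D^2}\Big]+o(D^{-2}).\tag{5}$$
With an individual price for each user, it is (5) with $a_n$ in place of $\bar a_n$. Both remainders are uniform over all such systems and all $N$. ◇

Formula (5) evaluates the price-of-single-price of [1] for these systems under a hard deficit limit. If $r_j\le r_n$ implies $a_j\le a_n$, then $\bar a_n=a_n$, and one price matches $N$ prices through order $D^{-2}$.

We prove the achievability parts here. The converses are in Appendix E.

*Proof (Theorems 2 and 3, achievability):* Define
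$$\Gamma(\theta,y)=\Psi(y)-\Psi(\theta)-c(\theta)(y-\theta)\in[0,1].$$
Fix a feasible ladder and a slot. Put $f(u)=H_t(\bar L_t(p_t(u)))$, and drop the load-independent cost. Since $f$ is nonincreasing, the rearrangement inequality shows that the infimum in $W_t$ equals $\int cf$.

The rank $R$ is independent of $G$, and the market price is $c(R)$. By Lemma 5(a),
$$\mathbb E[c(R)\mathbf 1\{V<\theta\}]=\mathbb E\Psi(G(\theta))\le\Psi(\theta)+2\zeta+\Gamma_\theta,$$
where $\Gamma_\theta=\mathbb E[\Gamma(\theta,G(\theta));\text{ regular}]$. Also $\Pr\{V<\theta\}\ge\theta$, so (4) shows that the expected utility is at least that of the ladder. Finally, $\int c(u)(f(\underline u)-f(u))\,du\le D^{-3}$. Applying (4) to $f$, the expected welfare of the slot on each day is at least
$$W_t-\sum_{\theta>0}[f]_\theta\,\Gamma_\theta-2\zeta-D^{-3}.\tag{6}$$
The weights $[f]_\theta$ sum to at most one, and $\Gamma_\theta\le2D^{-3}$ in the two end cells. It remains to treat the other cells.

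(I) Let $F$ be arbitrary. We claim that, for $|y-\theta|\le\sigma^2(\theta)/2$,
$$\Gamma(\theta,y)\le\Lambda(D)\Big(1+\frac{8D|y-\theta|}{\sigma^2(\theta)}\Big)^2.\tag{7}$$
Take $y>\theta$, the other case being symmetric. Put $h=\sigma^2(\theta)/(8D)$ and $n=\lceil(y-\theta)/h\rceil$. Every $z\in[\theta,y]$ has $h_z\ge h$. By convexity, the second difference of $\Psi$ at $z$ with step $h$ is at most $\Lambda(D)$.

The numbers $\gamma_j=\Gamma(\theta,\theta+jh)$ satisfy $\gamma_0=0$ and $\gamma_{-1}\ge0$. Hence $\gamma_{j+1}-\gamma_j\le(j+1)\Lambda(D)$ for $0\le j<n$. This gives $\Gamma(\theta,y)\le\gamma_n\le n^2\Lambda(D)$, which proves (7).

Lemma 5(c) and (7) give $\Gamma_\theta\le C\Lambda(D)$, and (6) gives the upper bound of Theorem 2. If $F$ is not a point mass, then $\Psi$ is not affine. Some fixed pair in (7) then has $\Gamma(\theta,y)>0$, so $D^2\Lambda(D)$ is bounded below.

(II) Let $F$ be smooth. Then $\Gamma(\theta,y)=c'(z)(y-\theta)^2/2$ for some $z$ between $\theta$ and $y$. If $|y-\theta|\le2\kappa\sigma^2(\theta)$, we have $\sigma^2(z)\ge(1-2\kappa)\sigma^2(\theta)$. Since $A$ is uniformly continuous, Lemma 5(c) gives
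$$\Gamma_\theta\le\frac{\pi^2(A(\theta)+o(1))}{2D^2},$$
uniformly in $\theta$. With (6), this proves the upper bound in Theorem 3(a).

For Theorem 3(b), use the ladder $p(u)=\max(\{0\}\cup\{r_n:\bar a_n\le u\})$. User $n$ consumes exactly when $u<\bar a_n$, so the ladder is feasible. Its value is the average of $r_n\bar a_n-\Psi(\bar a_n)$. In (6), user $n$ contributes weight at most $1/N$, at a grid point within $D^{-3}$ of $\bar a_n$. Thus (5) is achieved. With individual prices, apply this to each user separately. ∎

When the market is predictable, a population is strictly harder to serve than one on/off user.

**Theorem 4** (Constant price). Let $F$ be a point mass at $c>0$. There is an absolute constant $C$ such that, for $D\ge2$,
$$c\,e^{-CD}\le\mathcal E(D)\le2^{2-D}.$$
The lower bound holds already for on/off systems. With individual prices, these systems attain their optimal welfare at deficit one. ◇

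*Proof:* See Appendix F. ∎

Finally, we relax the assumptions on the market process.

**Theorem 5** (Unknown and Markov markets).

(a) In i.i.d. scalar markets, the upper bounds of Theorems 2 and 3(a) are attained without knowledge of $F$.

(b) Let the daily states form a stationary Markov chain with a known kernel $P$ and law $\mu$. Suppose that $P^\tau(s,\cdot)\ge\mu/2$ for all $s$. Suppose also that the i.i.d. market with law $\mu$ is diffuse, or is scalar with $\Lambda(D)=O(D^{-2})$ in each slot. Then deficit $D$ is achievable with loss $O(\tau^2/D^2)$, uniformly in $N$. ◇

*Proof:* See Appendix G. ∎

## V. Examples

We evaluate the bounds for three kinds of scalar markets.

**Uniform prices:** If $F$ is uniform on an interval of length $l$, Theorem 3 gives $\mathcal E(D)\sim\pi^2l/(32D^2)$.

**Two price regimes:** Suppose the density is comparable to $|x-x_0|^\nu$, with $\nu\ge0$, on an interval that has $x_0$ in its interior. Then $\mathcal E(D)=\Theta(D^{-(2+\nu)/(1+\nu)})$. Every exponent in $(1,2]$ therefore occurs.

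**Finitely many prices:** A gap in the support is a jump of $c$, and it gives $\mathcal E(D)=\Theta(1/D)$. This covers the finite price sets assumed in [1], whenever the scalar price takes at least two values. However, $S$ equally likely and equally spaced prices give $\mathcal E(D)=O(D^{-2}+(SD)^{-1})$. The square-root law thus persists until $D$ is of order $S$.

## VI. Conclusion

In this paper, we showed that one price can keep the planned consumption of arbitrarily many users within a hard deficit limit, at a loss per user that does not grow with their number. The loss is $O(1/D^2)$ in diffuse markets. In smooth scalar markets, its worst-case leading constant is that of one user. The remainder in this last result decays slowly, and we have not tuned the constants for small $D$. Our arguments use the additivity of utilities over slots, and they do not cover users who substitute consumption between slots.

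## Appendix A – Proof of Lemma 1

Given a feasible ladder, draw $R$ in each slot from a nearly optimal coupling with the observed state, and post $p_t(R)$. This policy satisfies (2), and its welfare is arbitrarily close to $W(\boldsymbol p)$.

Conversely, take a policy that satisfies (2), and fix $\delta>0$. Pick one of its first $K$ days uniformly at random. With probability $\delta$, replace all prices of that day by zero. This lowers the expected welfare by at most $\delta$. For large $K$, strict feasibility at price zero makes every user's expected daily load at least $TL_n^{\sf av}$.

Let $p_t$ be the quantile function of the resulting price in slot $t$. This ladder is feasible. The price can be written as $p_t(R)$ with $R$ uniform, which supplies a coupling in the definition of $W_t$. Hence $W(\boldsymbol p)$ is at least the $K$-day average welfare minus $\delta$. Let $K\to\infty$ and then $\delta\to0$. ∎

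## Appendix B – Proof of Lemma 3

Write $\sigma^2=\sigma^2(u)$, $\rho_1(x)=\int_{x-u}^x\phi$ and $\rho_0(x)=\int_x^{x+1-u}\phi$.

(a) A rejection requires $\rho_0(x)>0$, and then $\rho(x+u)=\int_x^{x+1}\phi>0$. An acceptance requires $\rho_1(x)>0$, and then $\rho(x+u-1)=\int_{x-1}^x\phi>0$. So the state stays in $\{\rho>0\}=(u-1,b+u)$, an interval of length $b+1$.

(b) The new density is $\rho_0(x-u)+\rho_1(x+1-u)=\rho(x)$. Also $\mathbb Ey=\int\rho_1=u$.

(c) Let $\omega$ be the tent function on $[-u,1-u]$ with peak $\omega(0)=\sigma^2$. Its integral is $\sigma^2/2$. Integration by parts gives
$$\rho(x)(y(x)-u)=(1-u)\rho_1(x)-u\rho_0(x)=-\int\omega(z)\phi'(x+z)\,dz.\tag{8}$$
By Cauchy–Schwarz,
$$\rho(x)(y(x)-u)^2\le\frac{\int\omega(z)\phi(x+z)\,dz}{\rho(x)}\cdot\int\omega(z)\frac{\phi'^2}{\phi}(x+z)\,dz.$$
Here $\phi'^2/\phi$ equals $8\pi^2b^{-3}\cos^2(\pi z/b)$ on $(0,b)$ and is taken to be zero elsewhere. The second factor is therefore at most $4\pi^2\sigma^2/b^3$, and its integral over $x$ is $2\pi^2\sigma^2/b^2$. The first factor is at most $\sigma^2$. This proves the first bound.

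Call $x$ *interior* if $r+1\le x\le b-r-1$. On $[r,b-r]$ we have $|\phi'|\le2\phi/r$. For interior $x$, the first factor is thus at most $e^{2/r}\sigma^2/2$. The other states form a set of length at most $2r+3$. Hence
$$\mathrm{Var}(y)\le\frac{\pi^2\sigma^4}{b^2}\Big(e^{2/r}+\frac{4(2r+3)}b\Big).$$
Take $r=\sqrt b$.

(d) For interior $x$, (8) gives $|y-u|\le2\sigma^2/r$. A sample from $\rho$ is a sample from $\phi$ shifted by at most one. Since $\phi$ is symmetric about $b/2$ and $\phi(z)\le2\pi^2z^2/b^3$, the state fails to be interior with probability at most $\frac{4\pi^2}3((r+2)/b)^3$. ∎

## Appendix C – Proofs of Lemmas 4 and 5

*Proof (Lemma 4):* Suppose that the root sends $n_L$ of $n$ inputs to the left. If the subtrees divided their inputs exactly, the number of outputs below $\lambda$ would be
$$\lambda n+2\min(\lambda,1-\lambda)(n_L-n/2).$$
Only the subtree containing $\lambda$ adds a further error. By induction and Lemma 3(a), the total error is at most $\sum_{j<J}(b/(j+1)^2+1)\le2b+J$.

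Given the root's state and decision, the input passed down is uniform and independent of both subtrees. Invariance of the product law follows by induction from Lemma 3(b).

Let $y$ be the root's threshold, and let $g_L$ belong to the left subtree. For $\lambda\le1/2$,
$$g(\lambda)-\lambda=2\lambda(y-\tfrac12)+y\,(g_L(2\lambda)-2\lambda).$$
The case $\lambda>1/2$ is symmetric. Now $y$ is independent of $g_L$, and $\mathbb Ey^2\le\mathbb Ey=1/2$. Induction and Lemma 3(c) give $\mathbb Eg(\lambda)=\lambda$ and
$$\|g(\lambda)-\lambda\|_2\le\frac{\sqrt2\,\pi}{4b}\sum_{j\ge0}2^{-j/2}(j+1)^2\le\frac{80}b.\quad∎$$

*Proof (Lemma 5):* The logistic curve satisfies $u'=\sigma^2(u)$ and $|(\ln\sigma^2(u))'|\le1$. On any cell other than the two end cells, $\sigma^2$ therefore varies by a factor of at most $e^\kappa<1.07$. The length of such a cell lies between $\kappa e^{-\kappa}\sigma^2(\theta)$ and $\kappa e^\kappa\sigma^2(\theta)$, for any $\theta$ in its closure. The end cells have length at most $D^{-3}$.

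On a regular day, each endpoint of a cell is displaced by at most $e^\kappa/4$ times the cell's length. Hence
$$0<y_{i+1}-y_i\le2(u_{i+1}-u_i).\tag{9}$$

Fix a grid point $\theta=(1-\lambda)u_i+\lambda u_{i+1}>0$ and a run $I$. Let $n_i$ count the days of $I$ that are irregular or have $R<y_i$. Lemma 3(a) gives $n_i\ge u_i|I|-b_1-1$, and this is trivial for $i=\pm(m+1)$. Tree $i$ receives $n_{i+1}-n_i$ consecutive inputs. By Lemma 4,
$$\#\{k\in I:V_k<\theta\}\ge n_i+\lambda(n_{i+1}-n_i)-2b_2-J\ge\theta|I|-D.$$

Now let the inputs be i.i.d. uniform. Each top gate keeps its law $\rho$. The trees keep their product law and remain independent of the top gates. To see this, condition on the states and decisions of the top gates. Then either no tree moves, or one tree receives an independent uniform input.

(a) Apply Lemma 3(d) with $r=8/\kappa$ to the $2m+1=O(\ln^2D)$ top gates. A union bound gives $\zeta$. Put $Y=(1-\lambda)y_i+\lambda y_{i+1}\in[0,1]$, so that $\mathbb EY=\theta$. On irregular days $G(\theta)=1$. On regular days,
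$$G(\theta)=Y+(y_{i+1}-y_i)(g(\lambda)-\lambda).\tag{10}$$
The last term has mean zero given the top gates. This proves (a).

(b), (c) The pointwise bounds follow from $y_i\le G(\theta)\le y_{i+1}$ and the cell lengths above. By (9), (10) and Lemmas 3(c) and 4, the $L^2$ norm of $G(\theta)-\theta$ on regular days is at most
$$e^\kappa\sigma^2(\theta)\Big[\frac{\pi(1+O(b_1^{-1/2}))}{b_1}+\frac{160\kappa}{b_2}\Big].$$
Since $\kappa/b_2=4\sqrt\kappa/D$, this equals $(\pi+o(1))\sigma^2(\theta)/D$. ∎

## Appendix D – Proof of Theorem 1

We bound the curvature of an optimal transport cost. Delalande [15] bounds the Hessian of the entropic dual from below by a variance. A variance bound would lose logarithmic factors here, so we prove one with a higher exponent.

**Lemma 6.** Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with $d\ge2$, and let $\nu=2d/(d-1)$. Let $S(x,s)$ be smooth and jointly convex on $\mathbb R\times\mathbb R^d$, with $|\nabla_sS|\le M$. Let $g=\partial_xS(0,\cdot)$, and let $g_0$ be a Lebesgue median of $g$ on $\Omega$. Then
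$$\|g-g_0\|_{L^\nu(\Omega)}^2\le C_\Omega M\int_\Omega\partial_x^2S(0,s)\,ds.\quad◇$$

*Proof:* Let $\psi=((g-g_0)^+)^2$ and $X=\int_\Omega|\nabla\psi|$. The function $\psi$ vanishes on at least half of $\Omega$. The Sobolev–Poincaré and trace inequalities on a bounded Lipschitz domain [16] therefore give
$$\|\psi\|_{L^{d/(d-1)}(\Omega)}+\|\psi\|_{L^1(\partial\Omega)}\le C'X,$$
where $C'$ depends only on $\Omega$. Integration by parts then gives $\int_\Omega\psi\,\Delta_sS\le(1+C')MX$.

The principal $2\times2$ minors of the Hessian of $S$ are nonnegative. Summing them gives $|\nabla g|^2\le\partial_x^2S\cdot\Delta_sS$. By Cauchy–Schwarz,
$$X^2\le4\int_\Omega\partial_x^2S\int_\Omega\psi\,\Delta_sS\le4(1+C')MX\int_\Omega\partial_x^2S.$$
This bounds $X$, and hence $\|(g-g_0)^+\|_\nu^2=\|\psi\|_{d/(d-1)}$. The negative part is treated in the same way. ∎

*Proof (Theorem 1):* Fix a slot. Constants $K_1,K_2$ depend only on $\Omega_t$, the density bounds and $M$. Let $\chi_i(s)$ be the cost at the price of leaf $i$. Let $\Phi(q)$ be the least value of $\mathbb E\chi_I(s)$ over couplings with $I\sim q$. It is continuous in $q$.

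Under RBA, the leaf has law $q$ given the tree. The tree therefore evolves as under uniform inputs. Its thresholds are independent with mean $1/2$, and $\bar q=\mathbb Eq$ is uniform. The expected utility is thus at least that of the ladder. Rounding $R$ down shows that $\Phi(\bar q)$ exceeds the ladder's cost by at most $2^{-J}\le D^{-3}$. It remains to prove
$$\mathbb E\Phi(q)-\Phi(\bar q)=O(D^{-2}).\tag{11}$$

(I) *Smoothing.* Kantorovich duality states that
$$\Phi(q)=\sup_f\big\{\langle q,f\rangle-\mathbb E\max_i(f_i-\chi_i(s))\big\}.$$
Fix $\eta>0$. Extend each $\chi_i$ to a concave $M$-Lipschitz function on $\mathbb R^d$, and mollify it with uniform error at most $\eta$. Replace the maximum by
$$S_f(s)=\eta\ln\sum_ie^{(f_i-\chi_i(s))/\eta},$$
and call the resulting supremum $\Phi_\eta(q)$. Then $\Phi_\eta\to\Phi$ uniformly as $\eta\to0$.

Suppose all $q_i>0$. The supremum is then attained at some $f$. Given $s$, draw $I$ with probabilities proportional to $e^{(f_i-\chi_i(s))/\eta}$. Optimality of $f$ says that $I\sim q$. The Hessian of $f\mapsto\mathbb ES_f$ is the quadratic form
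$$\mathcal H(h)=\eta^{-1}\,\mathbb E\,\mathrm{Var}(h_I\mid s),$$
which is positive definite modulo constants. By Legendre duality, for $\sum_ir_i=0$,
$$\Phi_\eta''(q)[r,r]=\sup_{h\text{ nonconstant}}\langle r,h\rangle^2/\mathcal H(h).$$

(II) *Curvature.* The function $S_{f+xh}(s)$ satisfies the assumptions of Lemma 6, with $g(s)=\mathbb E[h_I\mid s]$. Using both density bounds, we obtain $\|g(s)-g_0\|_\nu^2\le K_1\mathcal H(h)$. Norms are now taken under the joint law of $(s,I)$. Moreover,
$$\langle r,h\rangle=\mathbb E\Big[\frac{r_I}{q_I}(g(s)-g_0)\Big]+\mathbb E\Big[\frac{r_I}{q_I}(h_I-g(s))\Big].$$
Let $\nu'=2d/(d+1)$ be the exponent conjugate to $\nu$. Hölder's inequality gives
$$\Phi_\eta''(q)[r,r]\le2K_1\|r_I/q_I\|_{\nu'}^2+2\eta\|r_I/q_I\|_2^2.$$

(III) *One node.* Vary the threshold $y$ of a node that is reached with probability $w$. Keep all other thresholds fixed in $(0,1)$. Then $q$ is affine in $y$, with derivative $r$. The ratio $r_I/q_I$ equals $1/y$ with probability $wy$, equals $-1/(1-y)$ with probability $w(1-y)$, and is otherwise zero. Since $\nu'<2$ and $2/\nu'=1+1/d$,
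$$\partial_y^2\Phi_\eta\le\frac{2K_1w^{1+1/d}+2\eta}{y(1-y)}.$$
Let $\mathrm{kl}(y)=y\ln(2y)+(1-y)\ln(2-2y)$. It satisfies $\mathrm{kl}''(y)=1/(y(1-y))$ and $\mathrm{kl}(y)\le4(y-\frac12)^2$. Letting $\eta\to0$, we find that $2K_1w^{1+1/d}\,\mathrm{kl}(y)-\Phi$ is convex in $y$. By continuity, this also holds when thresholds take the values $0$ or $1$. For a random $y$ with mean $1/2$, Jensen's inequality gives
$$\mathbb E_y\Phi-\Phi|_{y=1/2}\le8K_1w^{1+1/d}\,\mathrm{Var}(y).$$

(IV) *Summation.* Replace the independent thresholds by $1/2$ one at a time, in order of increasing depth. When a node of depth $j$ is treated, its ancestors have already been replaced, so $w=2^{-j}$. There are $2^j$ such nodes. By Lemma 3(c),
$$\mathbb E\Phi(q)-\Phi(\bar q)\le\frac{K_2}{D^2}\sum_{j\ge0}2^{-j/d}(j+1)^4.$$
The series converges, which proves (11). ∎

## Appendix E – Converses for Theorems 2 and 3

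Consider an on/off user with value $r$. Suppose that its consumption $z_k$ under a causal policy meets the target $a$ with deficit $D$. Put $Q_0=0$ and $Q_{k+1}=(Q_k+a-z_k)^+$. By (3), $Q_k\in[0,D]$.

Let $R_k$ be the rank of the market price, which is independent of $Q_k$. Define
$$\xi_k=a-\mathbf 1\{R_k<a\},\qquad e_k=z_k-\mathbf 1\{R_k<a\},\qquad x_k=(z_k-a-Q_k)^+.$$
Then $Q_{k+1}=Q_k+\xi_k-e_k+x_k$, and $\xi_k$ has mean zero and variance $\sigma^2=\sigma^2(a)$.

Write $\langle\cdot\rangle$ for the expected average over the first $K$ days. We omit terms that vanish as $K\to\infty$ with $D$ fixed. Telescoping gives $\langle e\rangle=\langle x\rangle$. Since $e\ge0$ when $R\ge a$ and $e\le0$ otherwise,
$$\langle c(R)z\rangle-\Psi(a)=\langle|c(R)-c(a)|\,|e|\rangle+c(a)\langle x\rangle.\tag{12}$$
For any differentiable convex $f$ on $[-1,D+1]$, telescoping $f(Q_k)$ gives
$$\langle f(Q+\xi)-f(Q)+f'(Q+\xi)(x-e)\rangle\le0.\tag{13}$$

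(I) *Theorem 2.* Take $f(Q)=(Q-D/2)^2$. Since $|f'|\le2D$, (13) gives $\langle|e|+x\rangle\ge\sigma^2/(2D)$. Together with $\langle e\rangle=\langle x\rangle$, this yields
$$\langle e^+\rangle=\langle e^-\rangle+\langle x\rangle\ge h_a.$$
Because $|e|\le1$ and $c$ is monotone, the cheapest placement of $e^+$ and $e^-$ is at the ranks nearest to $a$. So the right side of (12) is at least
$$\Gamma(a,a+h_a)+\Gamma(a,a-\langle e^-\rangle)+c(a)\langle x\rangle.$$
The function $h\mapsto\Gamma(a,a-h)$ is nondecreasing with slope at most $c(a)$. Hence the last two terms sum to at least $\Gamma(a,a-h_a)$.

The user's utility is at most $r$, and $W^*\ge-\Psi(a)$ in the one-user system. The loss is therefore at least
$$\Psi(a+h_a)+\Psi(a-h_a)-2\Psi(a)-r.$$
Let $r\to0$ and take the supremum over $a$.

(II) *Theorem 3.* Let $r\le c(a)-\delta_0$. Since $\langle z\rangle=a+\langle x\rangle$, (12) shows that the user's contribution to welfare falls short of $ra-\Psi(a)$ by
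$$\Delta=\langle|c(R)-c(a)|\,|e|\rangle+(c(a)-r)\langle x\rangle\ge0.$$
Fix $\delta\in(0,1)$ and suppose that $A(a)\ge\delta$. Such $a$ form a compact subset of $(0,1)$ on which $c'$ is bounded below, so the estimates that follow are uniform in $a$. Take
$$f(Q)=-\sigma^2c'(a)\ln\cos(\omega(Q-D/2)),\qquad\omega=(1-\delta)\pi/D.$$
For large $D$, this function is convex on $[-1,D+1]$, and its $j$th derivative is $O(D^{-j})$ for $j\le3$.

Add the nonpositive left side of (13) to $\Delta$. For large $D$ we have $|f'|\le\delta_0$, so the terms containing $x$ are nonnegative. Given $Q$, minimize the terms containing $e$ pointwise. Their expectation is at least
$$-\int_a^1\big(f'(Q+a)-c(u)+c(a)\big)^+du-\int_0^a\big(-f'(Q+a-1)-c(a)+c(u)\big)^+du.$$
Both integrands vanish unless $|u-a|=O(1/D)$. By continuity of $c'$, the expression equals $-f'(Q)^2/(2c'(a))+o(D^{-2})$.

Also $\mathbb E[f(Q+\xi)-f(Q)\mid Q]=\sigma^2f''(Q)/2+O(D^{-3})$. Our choice of $f$ satisfies
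$$\frac{\sigma^2f''}2-\frac{f'^2}{2c'(a)}=\frac{A(a)\,\omega^2}2.$$
Hence $\Delta\ge(1-\delta)^2\pi^2A(a)/(2D^2)-o(D^{-2})$. When $A(a)<\delta$, we use $\Delta\ge0$. Since $\delta$ is arbitrary,
$$\Delta\ge\frac{\pi^2A(a)}{2D^2}-o(D^{-2}),\tag{14}$$
uniformly in $a$ and $r$.

For part (a), there is nothing to prove if $A\equiv0$. Otherwise take $a$ maximizing $A$ and $r=c(a)/2>0$, and note that $W^*\ge ra-\Psi(a)$.

For part (b) with individual prices, apply (14) to each user. Under a common price, user $n$ consumes whenever a user with value at most $r_n$ does. It therefore meets the target $\bar a_n$ with deficit $D$. Apply (14) with $a=\bar a_n$ and average over $n$. ∎

## Appendix F – Proof of Theorem 4

For the upper bound, feed independent uniform inputs to a tree of width $1/2$ and depth $J=\lfloor D\rfloor-1$ in each slot. By Lemma 4, the output is $D$-balanced and uniform on its grid. Relative to any feasible ladder, the utility does not fall and the cost rises by at most $2^{-J}\le2^{2-D}$.

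For the lower bound, we use Schmidt's theorem [17]. It gives an absolute constant $c_0>0$ with the following property. For any $v_1,\dots,v_N\in[0,1)$, there are $k\le N$ and $\theta\in[0,1]$ with
$$|\#\{j\le k:v_j<\theta\}-k\theta|\ge c_0\ln N.$$

Take $N=\lfloor e^{(D+2)/c_0}\rfloor+1$ on/off users with $r_n=cn/(2N)$ and $a_n=n/(N+1)$. The ladder used for Theorem 3(b) shows that $W^*\ge\frac1N\sum_n(r_n-c)a_n$. Define the excess $x_{n,k}$ of each user as in Appendix E. The $K$-day average loss is then at least $\frac c{2N}\langle\sum_nx_n\rangle$, up to a vanishing term.

Suppose that a policy of deficit $D$ has loss below $c/(2N^2)$. Then some block of $N$ consecutive days has expected total excess below one. Fix an outcome on which this total is below one and (3) holds. By the queue recursion, each user's consumption over the first $k$ days of the block is within $D+1$ of $ka_n$.

Let $v_j$ be the number of idle users on day $j$ of the block, divided by $N+1$. User $n$ consumes exactly when $v_j<a_n$. Rounding $\theta$ up to a multiple of $1/(N+1)$ shows that all the discrepancies above are at most $D+2$. This contradicts $c_0\ln N>D+2$. Hence $\mathcal E(D)\ge c/(2N^2)\ge c\,e^{-CD}$.

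With individual prices, serve a user with $r_n\ge c$ every day. Serve any other user on the days $k$ with $\lceil(k+1)a_n\rceil>\lceil ka_n\rceil$. This is optimal and has deficit one. ∎

## Appendix G – Proof of Theorem 5

(a) Use epochs whose lengths tend to infinity. In each epoch, start new smoothers. Choose a feasible ladder that is $D^{-3}$-optimal for the empirical price laws of the earlier epochs. Feasibility does not depend on these laws. The empirical quantile functions converge in $L^1$, so the ladder's expected suboptimality is at most $D^{-3}+o(1)$.

Fix a slot, and let $R_j^*$ be the true rank on day $j$ of an epoch. The company can observe the order of these ranks, using its own tie-breaking variables. With independent uniform $\xi_j$, it feeds the smoother
$$R_j=\big(\#\{i<j:R_i^*<R_j^*\}+\xi_j\big)/j.$$
The sequential ranks of a continuous i.i.d. sample are independent and uniform [18]. So the $R_j$ are i.i.d. uniform and independent of the ladder, and (6) holds with $c(R_j)$ in place of the true price.

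This substitution costs at most $\mathbb E|c(R_j)-c(R_j^*)|$. The quantity tends to zero, because $R_j-R_j^*\to0$ in probability and $c$ is bounded and continuous almost everywhere.

Extend each epoch by $\lceil D/(1-\max\mathcal V)\rceil$ days with output $V=0$. These days have density zero. Every final segment of an extended epoch now contains at least a fraction $\theta$ of outputs below each grid point $\theta$. By (4), no user has a shortfall on such a segment. Any run consists of such segments and at most one further piece, which is $D$-balanced. Thus (3) holds.

(b) The proof of Lemma 1 uses only the law of a single day, so $W^*$ is the same as in the i.i.d. market. We use the splitting construction of [19]. Write $P^\tau=\frac12\mu+\frac12P'$, where $P'$ is a kernel that preserves $\mu$. Along each residue class of days modulo $\tau$, a fair coin decides whether the next state is a fresh sample from $\mu$. The company can draw these coins online, from their conditional law given the observed transitions.

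The *age* of a day is the number of steps since the last fresh sample in its class, with the first day counted as fresh. Given the coins, the days of one residue and one age lie in different cycles. Their states are therefore i.i.d. with law $\mu$.

Run a separate copy of RBA for each residue and each age $j$, with budget $D_j=D/(2\tau(j+1)^2)$. If $D_j<64$, post price zero, which creates no deficit and loses at most one. The budgets sum to at most $D$, so (3) holds.

Each copy has expected loss $O(D_j^{-2})$ on each of its days, and a day has age $j$ with probability at most $2^{-j}$. The loss is thus $O(\tau^2D^{-2})\sum_j2^{-j}(j+1)^4=O(\tau^2/D^2)$. ∎
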